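\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[An exact qualification condition]{An exact qualification condition for discrete time Pontryagin principles in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study infinite-horizon discrete-time optimal control in arbitrary Banach spaces. The control sets are convex, and are closed or have a nonempty relative interior. The nonlinear part of the dynamics is strictly differentiable with values in prescribed Banach spaces embedded in the state space. We give three conditions, on these spaces and on the linearized system, under which an optimal process satisfies the weak Pontryagin principle in normal form. They involve no separability and no finite codimension, and they allow compact differentials and an infinite dimensional uncontrollable part. They are also necessary in the following sense: if one of them fails, then some problem with quadratic data and the same linearization, up to one additional scalar control, has an optimal process without normal multipliers. For control sets with a nonempty relative interior our theorem contains that of Bachir and Blot. We show that their statement fails for general closed convex control sets.
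\end{abstract}
\maketitle
\noindent M.S.C. 2020: 49K21, 49K27, 93C55, 46M40.

\section{Introduction}
Let $X$ and $U$ be real Banach spaces. This paper deals with the controlled difference equation
\begin{equation}\label{sys}
x_{t+1} = f_t(x_t,u_t) \quad (t \in \N), \qquad x_0 = \sigma .
\end{equation}
The state $x_t$ ranges over a set $X_t \subset X$, the control $u_t$ ranges over a set $U_t \subset U$, and $f_t$ maps $X_t \times U_t$ into $X$. A sequence $(x_t,u_t)_{t \in \N}$ which meets these requirements is an admissible process. Given functions $\phi_t : X_t \times U_t \to \R$, an admissible process $(\hat x_t,\hat u_t)_{t \in \N}$ may be optimal in one of three usual senses.
\vskip1mm
\noindent
$({\bf P}_1(\sigma))$: The series $\sum_t \phi_t(\hat x_t,\hat u_t)$ converges, and its sum is maximal among the admissible processes whose series converges.
\vskip1mm
\noindent
$({\bf P}_2(\sigma))$: $\limsup_{h \to \infty} \sum_{t=0}^h (\phi_t(\hat x_t,\hat u_t) - \phi_t(x_t,u_t)) \geq 0$ for every admissible process.
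\vskip1mm
\noindent
$({\bf P}_3(\sigma))$: The same inequality holds with $\liminf$ in place of $\limsup$.
\vskip1mm
Write $\N_* := \N \setminus \{0\}$, and let $D_1$, $D_2$ denote the partial differentials. A weak Pontryagin principle provides multipliers $\lambda_0 \geq 0$ and $(p_t)_{t \in \N_*} \in (X^*)^{\N_*}$, not all zero, such that
\begin{gather}
p_t = p_{t+1} \circ D_1 f_t(\hat x_t,\hat u_t) + \lambda_0 D_1\phi_t(\hat x_t,\hat u_t) \quad (t \in \N_*), \label{adj}\\
\langle \lambda_0 D_2\phi_t(\hat x_t,\hat u_t) + p_{t+1} \circ D_2 f_t(\hat x_t,\hat u_t), u - \hat u_t \rangle \leq 0 \quad (t \in \N,\ u \in U_t). \label{max}
\end{gather}
The multipliers are \emph{normal} when $\lambda_0 = 1$. When $\lambda_0 = 0$ the criterion disappears from these relations.
\vskip1mm
In finite dimension such principles were obtained by truncating the horizon \cite{BCh, BH, BN}, or, in normal form, from assumptions on the behaviour of the data at infinity \cite{AKV, DH}. Bachir and Blot carried the truncation method over to Banach spaces. In \cite{BB1, BB2} they use finite codimension, a standard tool of infinite dimensional optimization (see \cite{LLZZ}). In \cite[Theorem 2.1]{BB3}, which is our starting point, they replace it by a surjectivity condition on each pair of consecutive dates, in separable spaces. Both \cite{BB2} and \cite{BB3} need $Df_t(\hat x_t,\hat u_t)$ to be onto for all $t \geq 1$. In infinite dimension this excludes dynamics with compact differentials, such as diffusions.
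\vskip1mm
We look for the weakest condition of this kind which guarantees normal multipliers, in the spirit of Gould and Tolle \cite{GT} and Kurcyusz \cite{Ku} for static problems. The answer has three parts. The perturbations of the state which the linearized system can absorb must form closed subspaces. The annihilators of these subspaces must satisfy a Mittag-Leffler condition, which is automatic when $X$ is reflexive. At infinitely many dates, the linearized system must be able to absorb all the nonlinear terms produced so far. Under the standing assumptions of Section 2 these conditions are sufficient. They are also necessary if normal multipliers are required for all the problems which share the same operators $D_1f_t(\hat x_t,\hat u_t)$, the same reachable cones and the same spaces of nonlinear terms.
\vskip1mm
Our proof of sufficiency does not truncate the horizon, since under our conditions the truncated problems may have only one admissible process (Example \ref{ex3}). It runs as follows.\\
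\underline{First step}: we correct a defect in the linearized equation by an infinite sequence of approximate corrections, each of which sends a much smaller defect to a later date.\\
\underline{Second step}: with weights adapted to the data, an iteration of Lyusternik--Graves type \cite{Gr, Ro} turns rapidly decreasing solutions of the linearized equation into admissible processes. Measuring nonlinear terms in a stronger norm is an idea familiar from the controllability of parabolic equations \cite{FI}.\\
\underline{Third step}: the Hahn--Banach theorem gives multipliers on the subspaces of absorbable perturbations, and the Mittag-Leffler theorem extends them to $X$.
\vskip1mm
Section 2 contains the statements and the comparison with \cite{BB3}. Section 3 collects three classical facts. The first two steps occupy Section 4, and the third one Section 5. Necessity is proved in Section 6. Section 7 gives examples, including a counterexample to \cite[Theorem 2.1]{BB3} in its stated generality.

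\section{The main results}
Fix an admissible process $(\hat x_t,\hat u_t)_{t \in \N}$. Fix also, for each $s \in \N_*$, a Banach space $E_s$ which is continuously embedded in $X$. Products of two spaces carry the sum norm. Our standing assumptions are the following.
\vskip2mm
\noindent
{\bf (S1)}: Each $X_t$ is open. Each $U_t$ is convex, and it is closed or satisfies $ri(U_t) \neq \emptyset$. Here $ri$ is the interior relative to the \emph{closed} affine hull.
\vskip2mm
\noindent
{\bf (S2)}: Each $\phi_t$ and each $f_t$ is Fr\'echet differentiable at $(\hat x_t,\hat u_t)$, after extension to a neighborhood of this point if necessary. We denote by $A_t$, $B_t$ the partial differentials of $f_t$ at this point, and by $a_t$, $b_t$ those of $\phi_t$.
\vskip2mm
\noindent
{\bf (S3)}: For each $t$, the remainder
$$r_t(y,v) := f_t(\hat x_t + y,\hat u_t + v) - \hat x_{t+1} - A_t y - B_t v$$
belongs to $E_{t+1}$ near the origin. For every $\varepsilon > 0$ we have $\Vert r_t(w) - r_t(w') \Vert_{E_{t+1}} \leq \varepsilon \Vert w - w' \Vert$ for all sufficiently small $w,w'$ in the domain of $r_t$.
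\vskip2mm
If the $f_t$ are continuously differentiable at $(\hat x_t,\hat u_t)$, as in \cite{BB3}, then (S3) holds with $E_s = X$. For affine dynamics it holds with $E_s = \{0\}$.

Set $\Phi(s,s) := I$ and $\Phi(h,s) := A_{h-1} \cdots A_s$ for $h > s$. For $t \in \N$ and $h,s \in \N_*$ define
\begin{align*}
V_t &:= \{ v \in U_t - \hat u_t : \Vert v \Vert \leq 1 \}, \\
K_h &:= \overline{\textstyle\sum_{t=0}^{h-1} \Phi(h,t+1) B_t V_t}, \qquad R_h := \R_+ K_h, \\
N_s &:= \{ z \in X : \Phi(h,s) z \in R_h \text{ for some } h \geq s \}.
\end{align*}
The set $K_h$ is closed, bounded, convex, and contains $0$. The \emph{reachable cone} $R_h$ need not be closed. The convex cone $N_s$ consists of the $z$ such that a shock $-z$ at date $s$ can be absorbed in finite time, up to an arbitrarily small error, with bounded controls. From the definitions,
\begin{equation}\label{mono}
A_h K_h + B_h V_h \subset K_{h+1}, \qquad R_s \subset N_s = A_s^{-1}(N_{s+1}).
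\end{equation}
For $h \geq s$, let $Y_{s,h}$ be the norm closure of $\{ \pi \circ \Phi(h,s) : \pi \in N_h^\perp \}$, where $N_h^\perp \subset X^*$ is the annihilator of $N_h$. By (\ref{mono}), $Y_{s,h+1} \subset Y_{s,h}$. A date $h \in \N_*$ is called \emph{regular} when
$$\Phi(h,s) E_s \subset R_h \quad \text{for all } s \in \{1,\dots,h\}.$$
The qualification conditions are the following.
\vskip2mm
\noindent
{\bf (Q1)}: For all $s \in \N_*$, $N_s$ is a closed vector subspace of $X$.
\vskip2mm
\noindent
{\bf (Q2)}: For all $s \in \N_*$, the sequence $(Y_{s,h})_{h \geq s}$ is eventually constant.
\vskip2mm
\noindent
{\bf (Q3)}: There are infinitely many regular dates.
\vskip2mm

\begin{theorem}\label{main}
Let $(\hat x_t,\hat u_t)_{t \in \N}$ be optimal for one of the problems $({\bf P}_i(\sigma))$, $i \in \{1,2,3\}$, and assume {\rm (S1--S3)}. If {\rm (Q1--Q3)} hold, then there exists $(p_t)_{t \in \N_*} \in (X^*)^{\N_*}$ which satisfies {\rm (\ref{adj})} and {\rm (\ref{max})} with $\lambda_0 = 1$.
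\end{theorem}

Conditions (Q1--Q3) depend only on the $A_t$, the $E_s$ and the $R_h$. In particular they are not affected by taking the closures of the $V_t$. The next theorem shows that no weaker condition on these objects can take their place.

\begin{theorem}\label{conv}
Let $A_t : X \to X$ and $B_t : U \to X$ be bounded linear operators. Let the $V_t$ be closed convex subsets of the unit ball of $U$ which contain $0$, and let the $E_s$ be as above. Assume that one of {\rm (Q1--Q3)} fails. Then there exist
\begin{itemize}
\item closed bounded convex sets $\tilde U_t \subset U \times \R$ which contain $0$ and whose projections on $U$ are the $V_t$,
\item continuous homogeneous quadratic maps $r_t : X \times U \times \R \to E_{t+1}$,
\item continuous concave polynomials $\phi_t$ of degree at most two,
\end{itemize}
with the following property. For the system
\begin{equation}\label{model}
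x_{t+1} = A_t x_t + B_t v_t + r_t(x_t,v_t,\eta_t), \quad (v_t,\eta_t) \in \tilde U_t, \quad x_t \in X, \quad x_0 = 0,
\end{equation}
the null process is optimal in all three senses and has no normal multipliers.

If each $V_t$ is a neighborhood of $0$ and no $B_t$ is injective, this can be achieved without the control $\eta_t$, the control sets being the $V_t$.
\end{theorem}

These problems satisfy (S1--S3). Their reachable cones are the given $R_h$, because a small multiple of $\tilde U_t$ lies in the intersection of $\tilde U_t$ with the unit ball. Necessity thus refers to a family of problems. An individual problem may have normal multipliers without satisfying (Q1--Q3).

The two theorems also settle the case $\lambda_0 \geq 0$. For $\lambda_0 = 0$, (\ref{adj}) and (\ref{max}) say that $p_h = p_{h+1} A_h$ and $p_h \leq 0$ on $R_h$ for all $h \in \N_*$. Consider all the optimal processes which satisfy (S1--S3) with given $A_t$, $E_s$, $R_h$. They all have nonzero multipliers if and only if this homogeneous system has a nonzero solution or (Q1--Q3) hold.

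\vskip1mm
To compare with \cite{BB3}, set $C_t := \R_+(U_t - \hat u_t)$, and let $T_t := \overline{C_t}$ be the tangent cone. Theorem 2.1 of \cite{BB3} asserts the existence of multipliers with $(\lambda_0,p_1,p_2) \neq (0,0,0)$. It assumes that $X$ and $U$ are separable, that the $X_t$ are open and the $U_t$ convex, that the $\phi_t$ are differentiable and the $f_t$ continuously differentiable along the process, that $T_0$ and $T_1$ have nonempty relative interiors, and that
\begin{equation}\label{BB}
A_1 B_0 T_0 + B_1 T_1 = X, \qquad A_t B_{t-1} U + B_t T_t = X \quad (t \geq 2).
\end{equation}

\begin{corollary}\label{cor}
An optimal process which satisfies {\rm (S1--S3)} has normal multipliers in each of the following cases.
\begin{enumerate}
\item[(a)] {\rm (Q1)} and {\rm (Q3)} hold and all the quotients $X/N_s$ are reflexive.
\item[(b)] $R_h = X$ for infinitely many $h$.
\item[(c)] {\rm (\ref{BB})} holds with the cones $C_t$ in place of the $T_t$.
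\item[(d)] {\rm (\ref{BB})} holds and $ri(U_t) \neq \emptyset$ for all $t$.
\end{enumerate}
\end{corollary}

The proof in \cite{BB3} rests on a multiplier rule, \cite[Theorem 4.4]{BB2}, which requires a convex set with nonempty interior. Case (d) covers that situation. It removes separability and gives $\lambda_0 = 1$. Some restriction on the $U_t$ is unavoidable in (d), as Example \ref{ex1} shows.

When $E_s = X$ for all $s$, (Q1--Q3) reduce to (b), which is a regularity condition of the type of \cite{Ro, ZK} imposed along an arbitrarily sparse set of dates. For affine dynamics in a reflexive space they reduce to (Q1). Example \ref{ex2} lies between these two extremes.

When the $V_t$ are weakly compact, (Q1) and (Q2) serve only to pass from approximate multipliers to exact ones.

\begin{theorem}\label{approx}
Consider an optimal process which satisfies {\rm (S1--S3)} and {\rm (Q3)}. Assume that the $V_t$ are weakly compact, as is the case if $U$ is reflexive and the $U_t$ are closed. Then for all $h \in \N_*$ and $\varepsilon > 0$ there exist $p_1,\dots,p_h \in X^*$ such that
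$$p_t = p_{t+1} A_t + a_t \ \ (1 \leq t < h), \qquad b_t + p_{t+1} B_t \leq \varepsilon \text{ on } V_t \ \ (0 \leq t < h).$$
When {\rm (Q3)} fails, the problem of Theorem \ref{conv} can be chosen so that this conclusion fails.
\end{theorem}

\section{Functional analytic results}
The three facts below are classical. We include their short proofs.

\begin{proposition}\label{baire}
If a Banach space is the union of an increasing sequence of closed convex sets, then one of these sets is a neighborhood of $0$.
\end{proposition}
\begin{proof}
By the Baire theorem one of the sets has an interior point $z$. A later set also contains $-z$, so the midpoint $0$ is interior to it.
\end{proof}

The next statement is a form of the abstract Mittag-Leffler theorem \cite[Chapter II, \S 3]{Bo}. Conditions such as (Q2) come from the theory of projective limits built around that theorem \cite{Pa, We}.

\begin{proposition}\label{ML}
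Let $M_s$, $s \in \N_*$, be nonempty closed subsets of a Banach space. Let $F_s : M_{s+1} \to M_s$ be Lipschitz maps with dense range. Then there exist $p_s \in M_s$ such that $p_s = F_s(p_{s+1})$ for all $s$.
\end{proposition}
\begin{proof}
Let $k_s \geq 1$ be a Lipschitz constant of $F_s$. Choose successively $\pi_h \in M_h$ with $\Vert F_h(\pi_{h+1}) - \pi_h \Vert \leq 2^{-h}/(k_1 \cdots k_h)$. For fixed $s$, the points $F_s \circ \dots \circ F_{h-1}(\pi_h)$, $h > s$, form a Cauchy sequence in $M_s$. The limits $p_s$ have the required property.
\end{proof}

\begin{proposition}\label{onto}
Let $G : Y \to X$ be a bounded linear operator between Banach spaces. Let $C \subset Y$ be convex with nonempty interior. If $G(\overline{C}) = X$, then $G(C) = X$.
\end{proposition}
\begin{proof}
The operator $G$ is onto, hence open, so the convex set $G(C)$ has an interior point. If $G(C) \neq X$, the separation theorem puts $G(C)$ in a closed half-space. This is impossible since $G(C)$ is dense.
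\end{proof}

\section{Variations on the infinite horizon}
The first lemma involves only the linearized system.

\begin{lemma}\label{unif}
Let $Y$ be a Banach space continuously embedded in $X$, and let $s \in \N_*$.
\begin{enumerate}
\item[(i)] If $\Phi(h,s) Y \subset R_h$, there exists $c > 0$ such that $\Phi(h,s) z \in c \Vert z \Vert_Y K_h$ for all $z \in Y$.
\item[(ii)] If $Y \subset N_s$, then $\Phi(h,s) Y \subset R_h$ for all large $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), apply Proposition \ref{baire} to the sets $\{ z \in Y : \Phi(h,s) z \in n K_h \}$, $n \in \N_*$. For (ii), apply it to the sets $\{ z \in Y : \Phi(h,s) z \in h K_h \}$, $h \geq s$. By (\ref{mono}) they increase and cover $Y$.
\end{proof}

In the rest of this section the process is optimal and satisfies (S1--S3). We may suppose that
\begin{equation}\label{sconv}
v^k \in V_t,\ \ \alpha_k \geq 0,\ \ \textstyle\sum_k \alpha_k \leq 1 \quad \Longrightarrow \quad \sum_k \alpha_k v^k \in V_t .
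\end{equation}
This is clear when $V_t$ is closed. Otherwise $ri(U_t) \neq \emptyset$, and we replace $U_t$ by $ri(U_t) \cup \{\hat u_t\}$. Recall that $\alpha u + (1-\alpha) u' \in ri(U_t)$ whenever $u \in ri(U_t)$, $u' \in \overline{U_t}$ and $0 < \alpha \leq 1$. Hence the new set is convex and gives the same $\overline{V_t}$. It satisfies (\ref{sconv}), as one sees by isolating a nonzero term of the series. The process remains optimal, and the $K_h$ and condition (\ref{max}) are unchanged.

Let $\gamma_t(v) := \inf \{ \alpha > 0 : v \in \alpha V_t \} \in [0,+\infty]$. Then $\Vert v \Vert \leq \gamma_t(v)$, and $\gamma_t(v) < 1$ implies $v \in V_t$. By (\ref{sconv}), $\gamma_t$ is countably subadditive.

A \emph{variation} is a sequence $w = (w_t)_{t \in \N}$, with $w_t = (y_t,v_t) \in X \times U$ and $y_0 = 0$. Given a nondecreasing sequence of weights $m_t \geq 1$, we set
$$|w| := \sum_{t \in \N} m_t \big( \Vert y_t \Vert + \gamma_t(v_t) \big), \qquad (Lw)_{t+1} := y_{t+1} - A_t y_t - B_t v_t \quad (t \in \N).$$
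If $\sum_k |w^k| < \infty$, then $w = \sum_k w^k$ converges at each date, $|w| \leq \sum_k |w^k|$, and $Lw = \sum_k Lw^k$ at each date. We denote by $[z]_s$ the element of $X^{\N_*}$ which equals $z$ at date $s$ and $0$ elsewhere.

\begin{lemma}\label{corr}
Assume that {\rm (Q1)} holds or that all the $V_t$ are weakly compact. There exist constants $\kappa_h > 0$, independent of the weights, with the following property. If $1 \leq s \leq h$, $z \in X$, $\alpha \geq 0$ and $-\Phi(h,s) z \in \alpha K_h$, then some variation $w$ satisfies
$$Lw = [z]_s, \qquad |w| \leq \kappa_h m_{h-1} (\Vert z \Vert + \alpha).$$
\end{lemma}
\begin{proof}
We start with an approximate solution. Given $\varepsilon > 0$, choose $v_t \in \alpha V_t$ for $t < h$ such that
$$e := \Phi(h,s) z + \sum_{t<h} \Phi(h,t+1) B_t v_t$$
has norm at most $\varepsilon$. Note that $e \in R_h - R_h$. Define $y_0 = 0$ and $y_1,\dots,y_{h-1}$ by $y_{t+1} = A_t y_t + B_t v_t + ([z]_s)_{t+1}$. Set $y_t = 0$ and $v_t = 0$ for $t \geq h$. This variation $w^0$ satisfies
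\begin{equation}\label{basic}
Lw^0 = [z]_s - [e]_h, \qquad |w^0| \leq \tfrac12 \kappa_h m_{h-1} (\Vert z \Vert + \alpha),
\end{equation}
where $\kappa_h$ depends only on $h$ and on the norms of $A_t$ and $B_t$ for $t < h$. If the $V_t$ are weakly compact, the sum which defines $K_h$ is already closed. We can then take $e = 0$, and the proof is finished.

Now assume (Q1), so that $e \in N_h$. We may suppose $z \neq 0$. Lemma \ref{unif} gives dates $h = h_0 < h_1 < \cdots$ and constants $c_j$ such that
$$-\Phi(h_{j+1},h_j) e' \in c_j \Vert e' \Vert K_{h_{j+1}} \quad \text{for all } e' \in N_{h_j}.$$
Choose numbers $\varepsilon_j > 0$ with
$$\sum_{j \in \N} \kappa_{h_{j+1}} m_{h_{j+1}-1} (1 + c_j) \varepsilon_j \leq \kappa_h m_{h-1} \Vert z \Vert .$$
Construct $w^0$ with an error $e_0 \in N_{h_0}$ of norm at most $\varepsilon_0$. Once $e_j$ is known, apply the same construction to $e_j$, between the dates $h_j$ and $h_{j+1}$. It gives $e_{j+1} \in N_{h_{j+1}}$ of norm at most $\varepsilon_{j+1}$, and a variation $w^{j+1}$ with
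$$Lw^{j+1} = [e_j]_{h_j} - [e_{j+1}]_{h_{j+1}}, \qquad |w^{j+1}| \leq \tfrac12 \kappa_{h_{j+1}} m_{h_{j+1}-1} (1 + c_j) \varepsilon_j .$$
The sum $w = \sum_j w^j$ satisfies the required bound. Since $h_j \to \infty$, we have $Lw = [z]_s$.
\end{proof}

Although $w$ may have infinite support, the bound involves no weight beyond $m_{h-1}$. This is what makes the next proof work. We write $\ell_t(y,v) := a_t y + b_t v$ and $\ell(w) := \sum_t \ell_t(w_t)$.

\begin{proposition}\label{first}
Assume {\rm (Q3)} and the hypothesis of Lemma \ref{corr}. The weights can be chosen so that $m_t \geq \Vert \ell_t \Vert$ for all $t$, and so that $\ell(\bar w) \leq 0$ for every variation $\bar w$ with $|\bar w| < \infty$ and $L \bar w = 0$.
\end{proposition}
\begin{proof}
\underline{Choice of the weights.} Let $h(t)$ be the smallest regular date greater than $t$. Lemmas \ref{unif}(i) and \ref{corr} give constants $c_t > 0$, independent of the weights, such that
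\begin{equation}\label{solveE}
\forall z \in E_{t+1},\ \exists w : \quad Lw = [z]_{t+1}, \quad |w| \leq c_t\, m_{h(t)-1} \Vert z \Vert_{E_{t+1}} .
\end{equation}
Set $\Delta_t(y,v) := \phi_t(\hat x_t + y,\hat u_t + v) - \phi_t(\hat x_t,\hat u_t)$. Choose $\rho_t \in (0,1)$ so small that $X_t$ contains the closed ball of center $\hat x_t$ and radius $\rho_t$, and that
\begin{equation}\label{small}
\Vert r_t(\zeta) - r_t(\zeta') \Vert_{E_{t+1}} \leq \frac{\Vert \zeta - \zeta' \Vert}{2 c_t}, \qquad |\Delta_t(\zeta)| \leq (1 + \Vert \ell_t \Vert) \Vert \zeta \Vert
\end{equation}
for all $\zeta,\zeta' \in X \times V_t$ of norm at most $\rho_t$. Define
$$m_t := \max_{0 \leq j < h(t)} \max \{ 1/\rho_j,\ 1 + \Vert \ell_j \Vert \}.$$
These weights are nondecreasing. Since $h(h(t)-1) = h(t)$, we have $m_{h(t)-1} = m_t$. If $|w| \leq 1$, then $v_t \in V_t$ and $\Vert w_t \Vert \leq \rho_t$ for all $t$. For such a $w$ we define $r(w) \in X^{\N_*}$ by $r(w)_{t+1} := r_t(w_t)$.
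\vskip1mm
\noindent
\underline{Construction of admissible processes.} Let $\bar w$ be as in the statement, and let $\tau > 0$ satisfy $2 \tau |\bar w| \leq 1$. Set $w^0 := 0$, $\omega^0 := \tau \bar w$ and $w^{k+1} := w^k + \omega^k$. For $k \geq 1$, we obtain $\omega^k$ by using (\ref{solveE}) at each date and summing over $t$. By (\ref{small}), this gives
\begin{gather*}
L \omega^k = r(w^k) - r(w^{k-1}), \\
|\omega^k| \leq \sum_t c_t m_t \Vert r_t(w^k_t) - r_t(w^{k-1}_t) \Vert_{E_{t+1}} \leq \tfrac12 |\omega^{k-1}| .
\end{gather*}
By induction $|w^k| \leq 2 \tau |\bar w| \leq 1$, so the construction never stops, and $Lw^{k+1} = r(w^k)$. Put
$$\omega(\tau) := \sum_{k \geq 1} \omega^k, \qquad w(\tau) := \tau \bar w + \omega(\tau).$$
Then $|w(\tau)| \leq 1$. Passing to the limit at each date, we get $Lw(\tau) = r(w(\tau))$. This means that $((\hat x_t,\hat u_t) + w_t(\tau))_{t \in \N}$ is an admissible process. Moreover
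$$\frac{|\omega(\tau)|}{\tau} \leq \frac{2 |\omega^1|}{\tau} \leq \sum_t \frac{2 c_t m_t}{\tau} \Vert r_t(\tau \bar w_t) \Vert_{E_{t+1}} .$$
Each term on the right tends to $0$ with $\tau$ by (S3), and is at most $m_t \Vert \bar w_t \Vert$ by (\ref{small}). By dominated convergence, $|\omega(\tau)| = o(\tau)$.
\vskip1mm
\noindent
\underline{Use of optimality.} We have $|\Delta_t(w_t(\tau))| \leq m_t \Vert w_t(\tau) \Vert$, so $\sum_t \Delta_t(w_t(\tau))$ converges absolutely. In each of the three problems, optimality implies that the sum is at most $0$. For fixed $t$, $\Delta_t(w_t(\tau))/\tau \to \ell_t(\bar w_t)$ as $\tau \to 0$. For every $n$,
$$\frac1\tau \sum_{t > n} |\Delta_t(w_t(\tau))| \leq \sum_{t > n} m_t \Vert \bar w_t \Vert + \frac{|\omega(\tau)|}{\tau}.$$
Letting $\tau \to 0$ and then $n \to \infty$ gives $\ell(\bar w) \leq 0$.
\end{proof}

\section{Proof of the main theorem}
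We keep the notation of Section 4 and the weights of Proposition \ref{first}.

\begin{proof}[Proof of Theorem \ref{main}]
\underline{Multipliers on the subspaces $N_s$.} Let $Z$ be the vector space of the finitely supported sequences ${\bf z} = (z_s)_{s \in \N_*}$ with $z_s \in N_s$. For ${\bf z} \in Z$ set
$$\psi({\bf z}) := \sup \{ \ell(w) : |w| < \infty,\ Lw = {\bf z} \}.$$
By Lemmas \ref{unif} and \ref{corr} the set on the right is nonempty. As $\ell(w) \geq -|w|$, the same lemmas give constants $k_s$ with $\psi([z]_s) \geq -k_s \Vert z \Vert$ for $z \in N_s$. The function $\psi$ is superadditive and positively homogeneous, and $\psi(0) = 0$ by Proposition \ref{first}. Thus $\psi({\bf z}) + \psi(-{\bf z}) \leq 0$, and $\psi$ is finite.

The Hahn--Banach theorem provides a linear form $P \geq \psi$ on $Z$. The linear form $\bar p_s(z) := P([z]_s)$ on $N_s$ is bounded below by $-k_s \Vert z \Vert$, so it is continuous.

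Let $v \in V_t$ and $y \in N_t$. Consider the variation $w$ which equals $(y,v)$ at date $t$ and $0$ elsewhere. Then $Lw = [y]_t - [A_t y + B_t v]_{t+1} \in Z$. (For $t = 0$ we take $y = 0$ and omit the terms in $y$.) The inequality $\ell(w) \leq P(Lw)$ reads
$$a_t y + b_t v + \bar p_{t+1}(A_t y + B_t v) \leq \bar p_t(y).$$
Since $N_t$ is a vector space, we obtain
\begin{equation}\label{partial}
\bar p_t = \bar p_{t+1} A_t + a_t \text{ on } N_t \ \ (t \geq 1), \qquad b_t + \bar p_{t+1} B_t \leq 0 \text{ on } V_t \ \ (t \geq 0).
\end{equation}
\underline{Extension to $X$.} Let $H_s \subset X^*$ be the set of the continuous linear extensions of $\bar p_s$. It is a nonempty closed affine subspace with direction $N_s^\perp$. By (\ref{mono}) and (\ref{partial}), the map $F_s(\pi) := \pi A_s + a_s$ sends $H_{s+1}$ into $H_s$. For $h > s$ let
$$M_{s,h} := \overline{F_s \circ \dots \circ F_{h-1}(H_h)} \subset H_s .$$
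These affine subspaces decrease with $h$, and the direction of $M_{s,h}$ is $Y_{s,h}$. Nested affine subspaces with the same direction coincide. So by (Q2), $M_{s,h}$ equals a fixed set $M_s$ for all large $h$.

Taking $h$ large for both $s$ and $s+1$, we see that $F_s$ maps $M_{s+1}$ onto a dense subset of $M_s$. Proposition \ref{ML} gives $p_s \in H_s$ with $p_s = p_{s+1} A_s + a_s$ for all $s$. This is (\ref{adj}) with $\lambda_0 = 1$. Since $B_t V_t \subset N_{t+1}$, (\ref{partial}) gives $b_t + p_{t+1} B_t \leq 0$ on $V_t$, and (\ref{max}) follows by homogeneity.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) The space $Y_{s,h}$ is a closed subspace of $N_s^\perp = (X/N_s)^*$. If it annihilates $z \in X$, then $\Phi(h,s) z \in N_h$ by (Q1), so $z \in N_s$ by (\ref{mono}). Thus $Y_{s,h}$ separates the points of $X/N_s$. By reflexivity $Y_{s,h} = N_s^\perp$, and (Q2) holds.

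(b) Here $N_s = X$ and $Y_{s,h} = \{0\}$ for all $s$ and $h$, and each $h$ with $R_h = X$ is regular.

(c) We have $R_2 \supset A_1 B_0 C_0 + B_1 C_1 = X$. If $t \geq 2$ and $R_t = X$, then $R_{t+1} \supset A_t X + B_t C_t = X$. So (b) applies.

(d) The cone $C_t$ has nonempty interior in its closed linear span $S_t$. Apply Proposition \ref{onto} to $C_0 \times C_1 \subset S_0 \times S_1$ and to $U \times C_t \subset U \times S_t$. This reduces (d) to (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{approx}]
For $(v_t) \in V_0 \times \dots \times V_{h-1}$ let $y_0 = 0$ and $y_{t+1} = A_t y_t + B_t v_t$. The pairs $(y_h, \sum_{t<h} \ell_t(y_t,v_t))$ form a weakly compact convex set $\Gamma \subset X \times \R$ which contains $(0,0)$. If $y_h = 0$, extension by zero gives a variation to which Proposition \ref{first} applies. Hence $(0,\varepsilon) \notin \Gamma$.

By separation there exist $\pi \in X^*$ and $\mu \in \R$ with $\pi(y) + \mu \beta < \mu \varepsilon$ for all $(y,\beta) \in \Gamma$. The point $(0,0)$ shows that $\mu > 0$, and we normalize $\mu = 1$. Put $p_h := \pi$ and $p_t := p_{t+1} A_t + a_t$ for $1 \leq t < h$. Then
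$$\sum_{t<h} (b_t + p_{t+1} B_t) v_t = \pi(y_h) + \sum_{t<h} \ell_t(y_t,v_t) < \varepsilon .$$
It remains to take all the $v_t$ but one equal to $0$. The last assertion of the theorem is contained in Proposition \ref{chain} below.
\end{proof}

\section{Proof of the converse theorem}
We use the data of Theorem \ref{conv}. By a \emph{model problem} we mean a problem governed by (\ref{model}), with $\tilde U_t$, $r_t$ and $\phi_t$ of the form listed there. In a model problem the admissible states at each date form a bounded set. All our criteria vanish at the origin. The null process is therefore optimal in all three senses as soon as $\limsup_h \sum_{t \leq h} \phi_t \leq 0$ along every admissible process.

We begin with (Q3). The idea is to make each nonlinear term trigger the next one before it can be absorbed.

\begin{proposition}\label{chain}
If {\rm (Q3)} fails, there is a model problem whose null process is optimal in all three senses and violates the conclusions of Theorems \ref{main} and \ref{approx}.
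\end{proposition}
\begin{proof}
\underline{Choice of the dates.} Let $n(s)$ be the smallest $h \geq s$ with $\Phi(h,s) E_s \subset R_h$, or $+\infty$ if there is none. By (\ref{mono}), a date $h$ is regular if and only if $n(s) \leq h$ for all $s \leq h$. Fix $n_0 \geq 1$ such that no date $h \geq n_0$ is regular. As long as $n_{k-1}$ is finite, set
$$n_k := \max \{ n(s) : 1 \leq s \leq n_{k-1} \},$$
and let $s_k \leq n_{k-1}$ attain this maximum. Since $n_{k-1}$ is not regular, $n_k > n_{k-1}$. If $n_k$ is finite, then $n(s_{k+1}) > n_k$, which forces $s_{k+1} > n_{k-1}$. If $n_k = +\infty$, we stop and put $s_{k+1} := +\infty$. In both cases
$$s_k \leq n_{k-1} < s_{k+1} \leq n_k .$$
There exists $\xi_k \in E_{s_k}$ such that
\begin{equation}\label{xi}
-\Phi(h,s_k) \xi_k \notin R_h \quad \text{whenever } s_k \leq h < n_k .
\end{equation}
Indeed, if $n_k$ is finite, the definition of $n(s_k)$ gives this for $h = n_k - 1$, and (\ref{mono}) gives it for smaller $h$. If $n_k = +\infty$, then $E_{s_k} \not\subset N_{s_k}$ by Lemma \ref{unif}(ii), and we take $-\xi_k \in E_{s_k} \setminus N_{s_k}$.
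\vskip1mm
\noindent
\underline{The dynamics.} Put $\theta := s_1 - 1$ and $\tilde U_t := V_t \times [-1,1]$. We take $r_{s_k - 1} := q_k \xi_k$, and $r_t := 0$ at the other dates. Here $q_1 := \eta^2$, and $q_2, q_3, \dots$ are nonnegative continuous quadratic forms in $x$ which remain to be chosen. For $i \in \N_*$, let $\Omega_i$ be the nonempty set of the control sequences with $|\eta_\theta| \geq 1/i$. We arrange that the value of $q_k$ at date $s_k - 1$ has a positive lower bound on each $\Omega_i$. This is true for $k = 1$.

Suppose that $q_1,\dots,q_k$ are chosen, and let $s_k \leq t < s_{k+1}$. Set $h := \max \{ t, n_{k-1} \}$, so that $h < n_k$. With each $q_j$ evaluated at date $s_j - 1$,
$$\Phi(h,t) x_t = \sum_{j<t} \Phi(h,j+1) B_j v_j + \sum_{j=1}^k q_j \Phi(h,s_j) \xi_j .$$
The values $q_j$ are nonnegative and bounded. For $j < k$ we have $n(s_j) \leq h$, so $\Phi(h,s_j) \xi_j \in R_h$. Hence for each $i$ there exist $0 < \beta \leq M$ such that, on $\Omega_i$,
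$$\Phi(h,t) x_t \in M K_h + [\beta,M]\, \Phi(h,s_k) \xi_k .$$
This set is closed and convex, and by (\ref{xi}) it does not contain $0$. Separating it from $0$ and composing with $\Phi(h,t)$, we obtain $\pi_{t,i} \in X^*$ such that
\begin{equation}\label{detect}
\pi_{t,i}(x_t) \geq 1 \quad \text{on } \Omega_i .
\end{equation}
If $s_{k+1}$ is finite, we take $t = s_{k+1} - 1$ and set
$$q_{k+1}(x) := \sum_{i \geq 1} 2^{-i} \Vert \pi_{t,i} \Vert^{-2} \pi_{t,i}(x)^2 .$$
This form has the required lower bounds. The induction yields (\ref{detect}) for all $t > \theta$ and all $i$.
\vskip1mm
\noindent
\underline{The criterion.} Set $\phi_t := 0$ for $t < \theta$, $\phi_\theta := \eta$, and $\phi_t := -\pi_{t,t}(x)^2$ for $t > \theta$. If $\eta_\theta = 0$, all the terms of the criterion are nonpositive. If $\eta_\theta \neq 0$, then $\phi_t \leq -1$ for all large $t$ by (\ref{detect}). So the null process is optimal. At date $\theta$, for the control $(v,\eta) = (0,1)$ and for $\lambda_0 = 1$, the left side of (\ref{max}) equals $1$, whatever $p_{\theta+1}$ is.
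\end{proof}

For (Q1) and (Q2) we argue by contraposition, starting from the following property.
\vskip2mm
\noindent
{\bf (N)}: In every model problem with $r_t = 0$ for all $t$, the null process has normal multipliers whenever it is optimal in all three senses.
\vskip2mm

\begin{lemma}\label{exact}
Assume {\rm (N)}. Let $a_t \in X^*$ for $t \in \N_*$. For $t \in \N$, let $g_t : V_t \to \R$ be bounded, concave and upper semicontinuous, with $g_t(0) = 0$. Suppose that for all $h \in \N$ and $\varepsilon > 0$ there exist $p_1,\dots,p_{h+1} \in X^*$ such that
$$\Vert p_{t+1} A_t + a_t - p_t \Vert \leq \varepsilon \ \ (1 \leq t \leq h), \qquad g_t + p_{t+1} B_t \leq \varepsilon \text{ on } V_t \ \ (0 \leq t \leq h).$$
Then some sequence $(p_t)_{t \in \N_*}$ satisfies these relations for all $t$ with $\varepsilon = 0$.
\end{lemma}
\begin{proof}
Set $a_0 := 0$, $r_t := 0$ and $\tilde U_t := \{ (v,\eta) : v \in V_t,\ \inf g_t \leq \eta \leq g_t(v) \}$. For $p_1,\dots,p_{h+1}$ as in the hypothesis and for every admissible process, a telescoping sum gives
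$$\sum_{t \leq h} (a_t x_t + \eta_t) \leq -p_{h+1}(x_{h+1}) + \varepsilon \sum_{t \leq h} (1 + \Vert x_t \Vert).$$
For each $h$, choose $\varepsilon$ so that the last term is at most $1/(h+1)$ for all admissible processes. Call $\pi_h$ the corresponding $p_{h+1}$. Define
$$\phi_t(x,v,\eta) := a_t x + \eta - (t+1) \big( \pi_t(A_t x + B_t v) \big)^2 .$$
With $\beta := \pi_h(x_{h+1})$, we get
$$\sum_{t \leq h} \phi_t(x_t,v_t,\eta_t) \leq \frac{1}{h+1} - \beta - (h+1) \beta^2 \leq \frac{2}{h+1}.$$
So the null process is optimal. The normal multipliers given by (N) satisfy $p_t = p_{t+1} A_t + a_t$, and $\eta + p_{t+1} B_t v \leq 0$ on $\tilde U_t$. Take $\eta = g_t(v)$.
\end{proof}

\begin{lemma}\label{sym}
Assume {\rm (N)}. For every $h \in \N_*$ there exist $k \geq h$ and $c \geq 1$ such that $-\Phi(k,h) K_h \subset c K_k$.
\end{lemma}
\begin{proof}
By (\ref{mono}) and the definition of $K_h$, it suffices to find, for each $t$, a date $k > t$ and a constant $c$ with $-\Phi(k,t+1) B_t V_t \subset c K_k$. Suppose that this is impossible for some $t$. Then for every $k > t$ there is $v^k \in V_t$ with $-\Phi(k,t+1) B_t v^k \notin 8^k K_k$. By separation there is $\pi^k \in X^*$ such that
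$$\pi^k \leq 2^{-k} \text{ on } K_k, \qquad \pi^k \Phi(k,t+1) B_t v^k \leq -4^k .$$
Put $p^k_j := \pi^k \Phi(k,j)$ for $1 \leq j \leq k$. Then $p^k_j = p^k_{j+1} A_j$ for $1 \leq j < k$, and $p^k_{j+1} B_j \leq 2^{-k}$ on $V_j$ for $0 \leq j < k$. The point $\bar v := \sum_{k > t} 2^{-k} v^k$ belongs to $V_t$, and
$$p^k_{t+1} B_t \bar v \leq -2^k + 2^{-k} \leq -2^{k-1}.$$
Define
$$g_t(v) := \inf_{k > t} \big( 2^{-k} - p^k_{t+1} B_t v \big) \quad (v \in V_t).$$
This function is nonnegative, bounded, concave and upper semicontinuous, and $g_t(0) = 0$. Take $g_j := 0$ for $j \neq t$, and $a_j := 0$ for all $j$. The families $p^k$ show that the hypothesis of Lemma \ref{exact} holds. So $g_t$ is bounded above on $V_t$ by a continuous linear form. But for $0 < \alpha \leq 1$,
$$g_t(\alpha \bar v) \geq \inf_k \big( 2^{-k} + \alpha 2^{k-1} \big) \geq \sqrt{2 \alpha}.$$
Letting $\alpha \to 0$ gives a contradiction.
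\end{proof}

The next proof passes through an inequality for the adjoint system, as in the duality between controllability and observability \cite{DR}. Here the inequality holds modulo the linear first integrals of the system.

\begin{proposition}\label{closed}
Property {\rm (N)} implies {\rm (Q1)} and {\rm (Q2)}.
\end{proposition}
\begin{proof}
Let $G_t$ be the closure of $\{ (\pi B_t)_{\mid V_t} : \pi \in X^* \}$ for the supremum norm on $V_t$. It is a Banach space of bounded continuous affine functions which vanish at $0$. Consider the continuous linear map between Fr\'echet spaces
\begin{gather*}
\Lambda : (X^*)^{\N_*} \to (X^*)^{\N_*} \times \prod_{t \in \N} G_t, \\
\Lambda p := \big( (p_t - p_{t+1} A_t)_{t \in \N_*},\ (-p_{t+1} B_t)_{t \in \N} \big).
\end{gather*}
\underline{The range of $\Lambda$ is closed.} Let $(a,g)$ be in the closure of the range. Lemma \ref{exact} gives $p$ such that $(a,g) - \Lambda p = (0,\tilde g)$ with $\tilde g_j \leq 0$ for all $j$. We show that $\tilde g = 0$.

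Fix $t$ and $v \in V_t$, and take $k$ and $c$ from Lemma \ref{sym} with $h = t+1$. The point $(0,\tilde g)$ is the limit of a sequence $\Lambda p^n$. Then $p^n_j - p^n_{j+1} A_j \to 0$ for each $j$, so $p^n_j - p^n_k \Phi(k,j) \to 0$ for $j \leq k$. With $\pi^n := -p^n_k$, it follows that
$$\pi^n \Phi(k,j+1) B_j \to \tilde g_j \quad \text{uniformly on } V_j \quad (0 \leq j < k).$$
Since $\tilde g_j \leq 0$, we get $\sup_{K_k} \pi^n \to 0$. As $-\Phi(k,t+1) B_t v \in c K_k$, this yields $-\tilde g_t(v) \leq 0$. Hence $\tilde g = 0$ and $(a,g) = \Lambda p$.
\vskip1mm
\noindent
\underline{An inequality.} Let $I_s := \{ p_s : p \in \ker \Lambda \}$, and fix $s$. By the open mapping theorem for Fr\'echet spaces \cite[Chapter 2]{Ru}, $\Lambda$ is open onto its range. So there exist $h \geq s$ and $\delta > 0$ with the following property. Every element of the range whose components at the dates $t < h$ have norm at most $\delta$ can be written $\Lambda p'$ with $\Vert p'_s \Vert \leq 1$.

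Let $\pi \in X^*$ satisfy $|\pi| \leq \delta$ on $K_h$. Put $p_t := \pi \Phi(h,t)$ for $t \leq h$ and $p_t := 0$ for $t > h$. Then $\Lambda p$ is such an element, so ${\rm dist}(\pi \Phi(h,s), I_s) \leq 1$. By homogeneity,
$${\rm dist}(\pi \Phi(h,s), I_s) \leq \delta^{-1} \sup_{K_h} |\pi| \quad (\pi \in X^*).$$
Now take $k$ and $c$ from Lemma \ref{sym} for this $h$, and replace $\pi$ by $\pi \Phi(k,h)$. Since $\pm \Phi(k,h) K_h \subset c K_k$, we obtain
\begin{equation}\label{obs}
{\rm dist}(\pi \Phi(k,s), I_s) \leq c\, \delta^{-1} \sup_{K_k} \pi \quad (\pi \in X^*).
\end{equation}
\underline{Conclusion.} Let $p \in \ker \Lambda$. Each $p_j$ vanishes on $K_j$, and $p_i = p_j \Phi(j,i)$ for $j \geq i$. Hence each $p_i$ vanishes on $N_i$. It follows that $I_s \subset Y_{s,j} \subset N_s^\perp$ for all $j \geq s$.

Conversely, suppose that $I_s$ annihilates $z \in X$. By (\ref{obs}),
$$\pi \Phi(k,s) z \leq c\, \delta^{-1} \Vert z \Vert \sup_{K_k} \pi \quad (\pi \in X^*).$$
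By separation, $\Phi(k,s) z \in c\, \delta^{-1} \Vert z \Vert K_k$, so $z \in N_s$. Thus $N_s$ is the common kernel of the elements of $I_s$, which proves (Q1).

Finally, every $\pi \in N_k^\perp$ vanishes on $K_k$, so (\ref{obs}) gives $Y_{s,k} \subset \overline{I_s}$. Therefore $Y_{s,j} = \overline{I_s}$ for all $j \geq k$, which proves (Q2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}]
If (Q3) fails, use Proposition \ref{chain}. If (Q1) or (Q2) fails, then (N) fails by Proposition \ref{closed}. This proves the first assertion.

Suppose that each $V_t$ is a neighborhood of $0$ and that no $B_t$ is injective. We repeat the arguments with the control sets $V_t$, reading (N) for problems without $\eta$. In Proposition \ref{chain}, replace $\eta$ by $\mu(v)$, where $\mu \in U^*$ equals $1$ at some point of $V_\theta \cap \ker B_\theta$. This point plays the role of $(0,1)$. Lemma \ref{sym} holds trivially with $k = h$, because $-V_t$ is contained in a multiple of $V_t$. Lemma \ref{exact} is then needed only for $g_t \in G_t$. Such a $g_t$ is the restriction of an element of $U^*$, so we can write $g_t(v)$ instead of $\eta$ in the criterion.
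\end{proof}

\section{Examples}

\begin{example}[Tangent cones are not sufficient]\label{ex1}
Let $X = X_t = U = \ell^2(\N_*)$ and $\sigma = 0$. Put $\xi := (2^{-n})_{n \geq 1}$ and
$$U_t := \{ u : |u(n)| \leq 4^{-n} \text{ for all } n \}.$$
This set is compact and convex. Define
\begin{align*}
f_0(x,u) &:= x + u + \Vert u \Vert^2 \xi, & \phi_0(x,u) &:= u(1), \\
f_t(x,u) &:= x + u, & \phi_t(x,u) &:= -4^t \Vert x \Vert^2 \qquad (t \geq 1).
\end{align*}
Along an admissible process, the $t$-th coordinate of $x_t$ is at least $2^{-t} \Vert u_0 \Vert^2 - t 4^{-t}$. If $u_0 \neq 0$, the criterion therefore diverges to $-\infty$. If $u_0 = 0$, all its terms are nonpositive. So the null process is optimal in all three senses.

At this process $A_t = B_t = I$. Also $T_t = \ell^2$, because $C_t$ contains the finitely supported sequences. All the assumptions of \cite[Theorem 2.1]{BB3} hold, and so do those of \cite[Theorem 2.2]{BB2}; we refer to the arXiv versions. However, (\ref{max}) gives $p_{t+1} = 0$ for $t \geq 1$. Then (\ref{adj}) gives $p_1 = 0$, and (\ref{max}) at $t = 0$ gives $\lambda_0 = 0$. There are no nonzero multipliers. Here $N_s$ is the linear span of $U_0$, which is dense and not closed.
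\end{example}

\begin{example}[Reaction and diffusion in an uncontrolled environment]\label{ex2}
Let $\Omega \subset \R^d$ be a smooth bounded domain and $\omega \subset \Omega$ a nonempty open set. Put $H := L^2(\Omega)$ and $U = U_t := L^2((0,1) \times \omega)$. With the Dirichlet Laplacian $\Delta$, set
$$S := e^{\Delta}, \qquad Bu := \int_0^1 e^{(1-\tau)\Delta} {\bf 1}_\omega u(\tau)\, d\tau .$$
Both operators are compact, and $S$ is injective. The null controllability of the heat equation \cite{LR, FI} states that $S(H) \subset B(U)$.

Let $Y$ be an infinite dimensional reflexive space, and let $W_t : Y \to Y$ be injective compact operators. Let $X = X_t := H \times Y$, and let $g_t : X \to H$ be of class $C^1$. Consider
$$\xi_{t+1} = S g_t(\xi_t,\zeta_t) + B u_t, \qquad \zeta_{t+1} = W_t \zeta_t .$$
Along any process, (S3) holds with $E_s := S(H) \times \{0\}$, normed by $\Vert (S\xi,0) \Vert := \Vert \xi \Vert$. The $V_t$ are weakly compact, so $R_h = B(U) \times \{0\}$ and $N_s = H \times \{0\}$. Every date is regular. By Corollary \ref{cor}(a), every optimal process has normal multipliers, for any Fr\'echet differentiable $\phi_t$ and with no condition at infinity.

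The differentials $Df_t$ are compact with nonclosed range, so the theorems of \cite{BB2, BB3} do not apply. The subspaces $N_s$ have infinite codimension.
\end{example}

\begin{example}[Truncation may give no information]\label{ex3}
Let $X = X_t = \ell^2$, $U = U_t = c_0$ and $\sigma = 0$. With $Bu := (2^{-n} u(n))_n$ and $\xi := (2^{-n})_n$, set
$$f_t(x,u) := Bu + (\Vert x \Vert^2 + \Vert Bu \Vert^2) \xi .$$
Since $\xi \notin B(c_0)$, the map $f_t$ vanishes only at $(0,0)$. So a truncated problem with the constraint $x_{h+1} = 0$ has only one admissible process. Nevertheless Theorem \ref{main} applies to the null process whenever it is optimal for differentiable $\phi_t$. Indeed, take $E_s := \R \xi$. We have $A_t = 0$, so $N_s = X$, and $\pm \xi \in K_h$, so every date is regular.
\end{example}

\begin{example}[The three conditions are independent]\label{ex4}
In each case we take $U_t = U$.

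(i) Let $X = U = \ell^2$, $A_t = I$, $B_t u = (2^{-n} u(n))_n$ and $E_s = \{0\}$. Then $N_s = B_0(U)$ is dense and not closed. Only (Q1) fails.

(ii) Let $X = c_0(\N \times \N)$, $B_t = 0$ and $E_s = \{0\}$. Let $A_t$ replace the row $(x(t,n))_n$ by $(x(t,n) - x(t,n+1))_n$ and leave the other rows unchanged. The $A_t$ are injective, so $N_s = \{0\}$. For every element of $Y_{1,h+1} \subset \ell^1(\N \times \N)$, row $h$ has sum zero. On the other hand, $Y_{1,h}$ contains the coordinate forms of row $h$. Only (Q2) fails.

(iii) Let $X = E_s = \R$, $A_t = 0$ and $B_t = 0$. Then $N_s = X$ and $R_h = \{0\}$. Only (Q3) fails.
\end{example}

\end{document}
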